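\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}
\title{Single-Population Dose-Response Curves after Trimming: The Exact Positivity Requirement in Latent Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When propensity scores are trimmed separately at each dose, the resulting curve compares different people at different doses. We determine how much positivity is needed to learn instead the dose-response curve of a single subpopulation. We assume no unmeasured confounding, bounded outcomes, and continuous conditional dose-response curves that lie in an unknown affine space of dimension at most $k$. A treatment assignment mechanism identifies a single-population curve (or a uniform limit of such curves) for every outcome distribution in this model if and only if every
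\[
m_k=\lfloor (k+3)^2/4\rfloor-1
\]
open sets of doses are jointly available to some subjects. No subject needs to be eligible for all doses. Under a quantitative form of this condition and H\"older smoothness in the dose, we estimate a single-population curve at the minimax sup-norm rate of a randomized trial, up to a known bound on second-order nuisance errors. No spanning or eigenvalue conditions are imposed on the factors. Consequently, if a proportion $\gamma$ of subjects may violate positivity at each dose, the worst-case risk under known propensity scores is of randomized-trial order for $\gamma<1/m_k$ and does not tend to zero for $\gamma\ge 1/m_k$. The subpopulation has a guaranteed size, but we show that its membership cannot in general be learned. The results follow from a sharp and stable Helly-type theorem for coordinate projections.
\end{abstract}

\section{Introduction}

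A dose-response curve should describe what would happen to one group of people under different doses. Identifying it for a given group ordinarily requires positivity: each member must have some chance of receiving each dose. When this fails, a standard remedy is to discard subjects with small propensity scores \citep{crump}. \citet{branson} extended this remedy to continuous treatments by trimming separately at each dose, and derived efficient estimators for a smoothed version of the trimmed curve.

They also pointed out a difficulty. The retained subjects change with the dose, so the trimmed curve mixes causal effects with changes in composition. In their simulation the treatment has no effect, and yet the trimmed curve is not flat. Keeping only subjects who are eligible for every dose restores the interpretation, but may leave nobody. They left open how to obtain a trimmed curve that is both interpretable and estimable.

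We take interpretability literally: the reported function should be the dose-response curve of one subpopulation, the same at all doses. We ask how much positivity this requires when
\begin{equation}
\E\{Y(a)\mid X=x\}=f_0(a)+\sum_{j=1}^k u_j(x)f_j(a), \label{eq:factor}
\end{equation}
where the continuous functions $f_j$ and the loadings $u_j$ are all unknown. Additive and multiplicative models have $k=1$, and an arbitrary baseline together with an arbitrary susceptibility has $k=2$. Outcomes are bounded and there is no unmeasured confounding.

Say that positivity of order $m$ holds if any $m$ open sets of doses are jointly available to some subjects. Dose-by-dose trimming uses order one, and trimming to a common population uses all orders. We prove that, for each assignment mechanism, a single-population curve is identified throughout model \eqref{eq:factor} exactly when positivity holds to order
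\[
m_k=\lfloor (k+3)^2/4\rfloor-1,\qquad\text{that is, } 3,\,5,\,8,\,11,\,15,\dots\text{ for }k=1,2,3,4,5,\dots.
\]
The same order, in quantitative form, suffices for estimation at the randomized-trial rate, provided that the curves are H\"older smooth and the second-order nuisance errors are no larger than that rate. This holds uniformly over the factors, which may be arbitrarily weak or invisible in the data. In terms of the proportion trimmed at each dose, there is a sharp threshold at $1/m_k$ and no intermediate regime of slow rates.

Two qualifications matter. First, like the compliers of \citet{late}, the subpopulation is known to exist and to be large, but we cannot list its members. We prove that doing so would require positivity of all orders. Second, the gain over common trimming arises for multivariate treatments and for scalar treatments with gaps. For a scalar dose with interval supports, order two implies all orders, and our theorem says that when the extreme doses share no subjects, even $k=1$ does not guarantee identification.

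Section \ref{s:setup} defines the estimands. Section \ref{s:id} gives the identification theorem and the geometric result behind it. Section \ref{s:est} constructs estimators, Section \ref{s:gamma} derives the threshold for the trimming proportion, and Section \ref{s:disc} discusses limitations. All proofs are in the Supplementary Material.

\subsection{Related Work}

With several treatment levels, a common population is usually obtained by trimming or downweighting anyone who is unlikely to receive some level \citep{yang,lili,colangelo}. This needs subjects who can receive all of them. Other approaches change the intervention \citep{schindl,mcclean,bao}, report bounds \citep{verdinelli,koo}, or recover the full-population curve under additive-type restrictions \citep{zhang}. We keep the fixed-dose intervention and report one curve. Our first-stage estimators are of the usual doubly robust type \citep{kennedy,branson}, and like \citet{khan} we condition on estimated trimmed sets.

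Model \eqref{eq:factor} is also the setting of causal matrix completion. There, counterfactual means are identified under spanning conditions on the factors and estimated under lower bounds on singular values \citep{agarwal,lei}. Deterministic theories of matrix completion characterize the patterns from which a generic matrix can be recovered \citep{kiraly,pimentel}, or from which a whole matrix can be recovered approximately \citep{chatterjee}. We ask only for a point in the convex hull of the rows. This can be found when the matrix itself is not identified, under a condition that involves the assignment mechanism alone.

We are not aware of an earlier version of Theorem \ref{thm:helly}. The expression $\lfloor (k+3)^2/4\rfloor$ also occurs in the Helly theorem with tolerance one of \citet{montejano}, which builds on \citet{erdos} and counts sets rather than coordinates. Our proof uses Radon's partition argument and the maximal-volume principle of \citet{goreinov}.

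\section{Setup and Causal Estimands}\label{s:setup}

\subsection{Notation}

We write $\Pn$ for a sample average, $\I$ for an indicator, and $\|g(X)\|$ for the $L_2$ norm. Distances between vectors or curves, written $\dist$, are always in the supremum norm $\|\cdot\|_\infty$. The restriction of $v$ to a set of coordinates $S$ is $v|_S$, and $K|_S=\{v|_S:v\in K\}$. The dimension of a convex set is that of its affine hull.

We use Helly's theorem in the following form \citep[Section 1.3]{matousek}: a family of compact convex subsets of an affine space of dimension at most $k$ has a common point if every $k+1$ or fewer of them do.

\subsection{Single-Population Curves}

We observe $n$ independent copies of $(X,A,Y)$, with treatment $A\in\cA=[0,1]^d$. The law of $(X,A)$ is called the \emph{design}. Potential outcomes satisfy $|Y(a)|\le1$, and $\mu(x,a)=\E\{Y(a)\mid X=x\}$ is measurable in $x$ and continuous in $a$. Fix an integer $k\ge1$.
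\begin{itemize}
\item[(A1)] \textbf{Consistency and no unmeasured confounding}, which we use only in the form $\E(Y\mid X,A)=\mu(X,A)$.
\item[(A2)] \textbf{At most $k$ factors}: there is an affine subspace $H\subset C(\cA)$ of dimension at most $k$ such that $\mu(X,\cdot)\in H$ almost surely.
\end{itemize}

A \emph{subpopulation} is a selection probability $s(x)\in[0,1]$ with positive size $\E s(X)$. Its dose-response curve is
\[
\theta_s(a)=\frac{\E\{s(X)Y(a)\}}{\E s(X)}=\frac{\E\{s(X)\mu(X,a)\}}{\E s(X)}.
\]
We write $\theta_G$ when $s$ is the indicator of a set $G$. Let
\[
\cC_\kappa(\mu)=\{\theta_s:\E s(X)\ge\kappa\}=\big\{\E[w(X)\mu(X,\cdot)]:0\le w\le 1/\kappa,\ \E w(X)=1\big\},
\]
which is convex. Let $\cC(\mu)$ be the uniform closure of $\bigcup_{\kappa>0}\cC_\kappa(\mu)$, and call its elements \emph{single-population curves}. Under (A2), $\cC(\mu)$ is a compact convex subset of $H$.

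All contrasts $\theta_s(a)-\theta_s(a')$ are average causal effects in the same group. If every conditional curve is flat, increasing or concave, then so is every single-population curve. The trimmed curve $\E\{Y(a)\mid\pi(a|X)>t\}$, where $\pi$ is the conditional density of $A$, has neither property in general.

\section{Identification of a Single-Population Curve}\label{s:id}

A design has \emph{positivity of order $m$} if, for all nonempty relatively open $U_1,\dots,U_m\subset\cA$,
\begin{equation}
\E\prod_{j=1}^m P(A\in U_j\mid X)>0. \label{eq:pos}
\end{equation}
Equivalently, $m$ doses drawn independently for one randomly chosen subject have full support in $\cA^m$.

Call $\mu$ \emph{compatible} with a law $P$ of $(X,A,Y)$ if (A1) and (A2) hold. A design \emph{identifies a single-population curve} if, for every $P$ with that design that has a compatible $\mu$, there is a curve depending only on $P$ that lies in $\cC(\mu)$ for all compatible $\mu$.

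\subsection{The Exact Positivity Condition}

\begin{theorem}\label{thm:id}
A design identifies a single-population curve under (A1) and (A2) if and only if it has positivity of order $m_k=\lfloor(k+3)^2/4\rfloor-1$.
\end{theorem}

For example, suppose that each subject is barred from a small neighborhood of one corner of $\cA$, and can receive all other combinations of the $d$ exposures. Suppose also that each corner is barred for a positive proportion of subjects. Nobody is eligible for all doses, but positivity holds to order $2^d-1$. Thus two exposures allow one factor, and four exposures allow five.

To see why pairwise overlap is not enough when $k=1$, take three types of subject (rows) and three doses (columns), where type $j$ never receives dose $j$. The matrices
\[
\begin{pmatrix}1&1&1\\0&0&0\\0&0&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&1&1\\0&1/2&0\\0&0&-1\end{pmatrix}
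\]
agree off the diagonal, so they generate the same data. In each the rows are collinear. The two segments spanned by the rows are disjoint, so no answer is right for both.

Since $m_k\to\infty$, Theorem \ref{thm:id} also shows that positivity of all orders is necessary when the number of factors is unrestricted.

\subsection{A Helly-Type Theorem for Projections}

Positivity of order $m$ lets us read off, at any $m$ doses, the values of some single-population curve. That curve changes with the chosen doses. Each compatible $\mu$ has its own convex set $\cC(\mu)$, in its own affine space, and we know only that the projections of these sets onto any $m$ coordinates intersect. The next theorem says when the sets themselves must intersect, and shows that the conclusion is stable under errors.

For a finite set $D$, a nonempty family $\cK$ of nonempty compact subsets of $\R^D$, and $S\subset D$, define
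\[
\gap_S(\cK)=\min_{y\in\R^S}\ \sup_{K\in\cK}\dist(y,K|_S).
\]
The gap is nondecreasing in both $S$ and $\cK$. It is zero exactly when the projections share a point.

\begin{theorem}\label{thm:helly}
For each $k\ge1$ there is a constant $C_k<\infty$, depending only on $k$, such that for every finite $D$ and every family $\cK$ of compact convex subsets of $\R^D$ of dimension at most $k$,
\[
\gap_D(\cK)\le C_k\max_{S\subset D,\ |S|\le m_k}\gap_S(\cK).
\]
The number $m_k$ is best possible: there is a finite family of such sets with no common point, whose projections onto any $m_k-1$ coordinates have a common point.
\end{theorem}

The theorem applies equally to discrete treatments and other partially observed matrices. Suppose that the rows of a matrix lie in an affine space of dimension $k$, that any $m_k$ columns are jointly observed in some row, and that observed entries have a known error bound $\epsilon$. Let $\cK$ consist of the convex hulls of the rows of all matrices consistent with this information. Then the data determine a vector within $C_k\epsilon$ of the convex hull of the true rows, however many columns there are.

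\subsection{When the Population Must Be Named}

One might hope to report the selection rule $s$ along with its curve. No finite order of positivity guarantees this.

\begin{proposition}\label{prop:name}
Suppose that positivity of order $N$ fails. There are $2N$ outcome models satisfying (A1) and (A2) with $k=1$, all with the same law of $(X,A,Y)$, with the following property. For every $n$, any procedure that reports a subpopulation $\widehat s$ and a curve $\widehat\theta$ has $\E\|\widehat\theta-\theta_{\widehat s}\|_\infty\ge1/N$ under one of them.
\end{proposition}

We therefore measure the error of an estimator by its distance to $\cC_\kappa(\mu)$.

\section{Estimators for Single-Population Curves}\label{s:est}

For estimation we add smoothness and make \eqref{eq:pos} quantitative.
\begin{itemize}
\item[(A3)] \textbf{Smoothness}: with $\ell=\lceil\beta\rceil-1$, each $\mu(x,\cdot)$ has partial derivatives up to order $\ell$ bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$.
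\item[(A4)] \textbf{Strong positivity of order $m$}: $A$ has a conditional density $\pi(a|x)$, and for some $t,\kappa>0$,
\[
P\Big\{\min_{j\le m}\pi(a_j|X)>t\Big\}\ge\kappa\qquad\text{for all }a_1,\dots,a_m\in\cA.
\]
\end{itemize}
No smoothness is assumed for $\pi$. Let $\widehat\pi$ and $\widehat\mu\in[-1,1]$ be fitted on an independent sample, on which we condition throughout. Their errors are
\[
\delta_\pi=\sup_a\|\widehat\pi(a|X)-\pi(a|X)\|,\qquad
\delta_\mu=\sup_a\big\|\{\widehat\mu(X,a)-\mu(X,a)\}\,\I\{\pi(a|X)>t/4\}\big\|.
\]
Thus $\widehat\mu$ needs to be accurate only where there are data. To allow (A2) to hold approximately, let $\rho_k=\inf_H\E\dist\{\mu(X,\cdot),H\}$, where $H$ ranges over affine subspaces of $C(\cA)$ of dimension at most $k$. Put
\[
\omega_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)},\qquad \Delta=\delta_\pi(\delta_\mu+\delta_\pi)+\rho_k .
\]

\subsection{Jointly Trimmed Means}

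Fix a target size $\kappa'\in(0,\kappa)$ and let $\eta=(\kappa-\kappa')/2$. Partition $\cA$ into cubes of side $h$, where $1/h=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. In each cube place a rescaled copy of a fixed set of interior nodes on which interpolation by polynomials of degree at most $\ell$ is uniquely solvable. Let $D$ be the set of all nodes.

For a node $a$ in the cube $I$, let
\[
I(x)=\{u\in I:\widehat\pi(u|x)>t/2\},\qquad G_a=\{x:\operatorname{vol}I(x)\ge\eta h^d\}.
\]
Let $b_I$ be the vector of monomials of degree at most $\ell$ in the coordinates that map $I$ onto the unit cube. For subjects in $G_a$, define
\begin{align*}
W_a(x,u)&=b_I(a)^\top\Big\{\int_{I(x)}b_Ib_I^\top\Big\}^{-1}b_I(u)\,\I\{u\in I(x)\},\\
\varphi_a&=W_a(X,A)\frac{Y-\widehat\mu(X,A)}{\widehat\pi(A|X)}+\int W_a(X,u)\widehat\mu(X,u)\,du,
\end{align*}
with $0/0=0$. For nonempty $S\subset D$ with $|S|\le m$, let $G_S=\bigcap_{a\in S}G_a$ be the subjects retained at every dose in $S$. We estimate their curve at those doses only:
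\begin{equation}
\widehat\psi_S(a)=\frac{\Pn\{\I(X\in G_S)\varphi_a\}}{\Pn\{\I(X\in G_S)\}},\qquad a\in S. \label{eq:means}
\end{equation}
These values are truncated to $[-1,1]$ and rounded to multiples of $1/n$. The rounding serves only to make the later steps measurable. It remains to assemble the pieces \eqref{eq:means}, which refer to different populations, into one curve.

\subsection{When Positivity Holds to Order $(k+1)^2$}\label{ss:lp}

Suppose that we have a vector $y_S\in\R^S$ for each nonempty $S\subset D$ with $|S|\le(k+1)^2$. For $\theta\in\R^D$ let
\begin{equation}
F(\theta)=\max_{1\le|T|\le k+1}\dist\big(\theta|_T,\ \conv\{y_S|_T:S\supset T\}\big). \label{eq:F}
\end{equation}
Minimizing $F$ is a linear program, and it involves no estimate of the factors.

\begin{lemma}\label{lem:lp}
Let $K\subset\R^D$ be compact and convex of dimension at most $k$, and suppose that $\dist(y_S,K|_S)\le e$ for all $S$. Then $\min F\le e$, and $\dist(\theta,K)\le F(\theta)+e$ for every $\theta$. In particular, any minimizer of $F$ is within $2e$ of $K$.
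\end{lemma}

When (A4) holds with $m=(k+1)^2$, we take $y_S=\widehat\psi_S$ and minimize $F$. We then interpolate the minimizer by a polynomial in each cube and truncate to $[-1,1]$. Call the result $\widehat\theta$.

\subsection{When Positivity Holds Only to Order $m_k$}\label{ss:sharp}

Now $G_S$ may be empty for $|S|>m_k$, so the inputs to \eqref{eq:F} must be imputed. Fix a tolerance $\epsilon$. For each $S$ with $|S|\le(k+1)^2$, let $\cK_S$ be the family of compact convex $K\subset\R^S$ of dimension at most $k$ such that
\[
\dist(\widehat\psi_T,K|_T)\le\epsilon\qquad\text{for all }T\subset S\text{ with }1\le|T|\le m_k.
\]
Let $y_S$ minimize $\sup_{K\in\cK_S}\dist(y,K)$, with $y_S=0$ if $\cK_S$ is empty. Each of these problems has a number of inputs depending only on $k$. We then compute $\widehat\theta$ from the $y_S$ as before.

\begin{theorem}\label{thm:est}
Assume (A1), (A3), (A4), $4m\delta_\pi^2\le\eta t^2$ and $n\ge2$. There are constants $C_0$ and $C$, depending only on $(k,d,\beta,L,t,\kappa,\kappa')$, such that each of the following holds with probability at least $1-1/n$.
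\begin{itemize}
\item[(i)] If $m=m_k$ and $\bar\Delta\ge\Delta$, the estimator of Section \ref{ss:sharp} with $\epsilon=C_0(\omega_n+\bar\Delta)$ satisfies
\[
\dist\{\widehat\theta,\cC_{\kappa'}(\mu)\}\le C(\omega_n+\bar\Delta).
\]
\item[(ii)] If $m=(k+1)^2$, the estimator of Section \ref{ss:lp}, which uses no bound on $\Delta$, satisfies
\[
\dist\{\widehat\theta,\cC_{\kappa'}(\mu)\}\le C(\omega_n+\Delta).
\]
\end{itemize}
\end{theorem}

Under (A2) we have $\rho_k=0$. The remaining term $\delta_\pi(\delta_\mu+\delta_\pi)$ has the same form as the remainder in \citet{branson}. The square $\delta_\pi^2$ can be dropped if $\sup|\widehat\pi-\pi|\le t/4$. The constants do not depend on the strength of the factors.

Lemma \ref{lem:lp} also gives confidence bands in case (ii). Suppose that (A2) holds and that $\widehat\psi_S(a)\pm\widehat e$ are simultaneous $1-\alpha$ intervals for the means $\theta_{G_S}(a)$. Apply the lemma to the convex hull of the vectors $\theta_{G_S}|_D$. With probability at least $1-\alpha$, the band of half-width $\min F+\widehat e$ around a minimizer of $F$ then contains, at all nodes, the curve of one subpopulation of size at least $\kappa'$.

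\section{Choosing the Trimming Proportion $\gamma$}\label{s:gamma}

\citet{branson} also consider trimming a fixed proportion $\gamma$ at each dose. Accordingly, fix $t\in(0,1)$ and consider designs with
\begin{equation}
P\{\pi(a|X)\le t\}\le\gamma\qquad\text{for all }a\in\cA. \label{eq:gamma}
\end{equation}
Define the minimax risk
\[
R_n(\gamma)=\sup_{\text{designs satisfying \eqref{eq:gamma}}}\ \inf_{\widehat\theta}\ \sup_{\text{(A1)--(A3)}}\E\dist\{\widehat\theta,\cC(\mu)\},
\]
where the estimator may use the design.

\begin{corollary}\label{cor:gamma}
If $\gamma<1/m_k$, then $R_n(\gamma)\asymp\omega_n$, and the upper bound holds with $\cC_{\kappa'}(\mu)$ in place of $\cC(\mu)$ for any fixed $\kappa'\in(0,1-m_k\gamma)$. If $\gamma\ge1/m_k$, then $\inf_nR_n(\gamma)>0$.
\end{corollary}

The critical proportions are $1/3$, $1/5$, $1/8$ and $1/11$ for one to four factors, and about $4/k^2$ for large $k$. The choice $\gamma=0.2$ in the simulation of \citet{branson} is therefore safe for one factor, and is exactly where the guarantee ends for two. When the design is unknown, Theorem \ref{thm:est}(i) gives the same upper bound if $\delta_\pi(\delta_\mu+\delta_\pi)$ is at most a known multiple of $\omega_n$.

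\section{Discussion and Conclusion}\label{s:disc}

In a model with $k$ unknown factors, a dose-response curve for a single population does not require subjects who could receive every dose. It requires exactly that every $m_k$ dose ranges have subjects in common. In quantitative form, and with smooth curves and accurate nuisance estimates, this condition already gives the rate of a randomized trial.

There are several limitations. First, the subpopulation may depend on the outcome distribution and on the sample. Our estimator approaches the set $\cC_{\kappa'}(\mu)$, and we do not claim that it converges to one fixed member of that set.

Second, necessity in Theorem \ref{thm:id} concerns a guarantee for all outcome distributions in the model. Less overlap can suffice at particular distributions, or under known factor shapes or spanning conditions.

Third, for a scalar dose with a unimodal propensity score, $\pi(a|x)\ge\min\{\pi(0|x),\pi(1|x)\}$. Then (A4) with $m=2$ already supplies a common population. This includes the Normal propensity model used by \citet{branson}, where our results give no gain over common trimming.

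Finally, the constant $C_k$ comes from a compactness argument and is not explicit. The linear program is of polynomial size for fixed $k$, but it is large. Explicit constants at order $m_k$ and faster algorithms remain open.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\begin{description}
\item Section \ref{a:lp}: Proof of Lemma \ref{lem:lp}.
\item Section \ref{a:helly}: Proof of Theorem \ref{thm:helly}, including the extremal example.
\item Section \ref{a:id}: Proofs of Theorem \ref{thm:id} and Proposition \ref{prop:name}.
\item Section \ref{a:est}: Proof of Theorem \ref{thm:est}.
\item Section \ref{a:gamma}: Proof of Corollary \ref{cor:gamma}.
\end{description}

\section{Proof of Lemma \ref{lem:lp}}\label{a:lp}

Choose $v_S\in K$ with $\|v_S|_S-y_S\|_\infty\le e$. For $1\le|T|\le k+1$ let $K_T=\conv\{v_S:S\supset T\}\subset K$. The sets $K_T|_T$ and $\conv\{y_S|_T:S\supset T\}$ are within Hausdorff distance $e$ of each other.

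Any $k+1$ of the sets $K_T$ share the point $v_S$, where $S$ is the union of their index sets. By Helly's theorem all of them share a point $v$, and $F(v)\le e$.

Now fix $\theta$, and consider the sets $\{v\in K:|v(c)-\theta(c)|\le F(\theta)+e\}$ for $c\in D$. If $|T|\le k+1$, those indexed by $T$ share a point of $K_T$. By Helly's theorem all of them share a point, so $\dist(\theta,K)\le F(\theta)+e$. \qed

\section{Proof of Theorem \ref{thm:helly}}\label{a:helly}

\subsection{Reduction to a Minimal Counterexample}

Apply Lemma \ref{lem:lp} with $y_S$ attaining $\gap_S(\cK)$. The minimizer of $F$ does not depend on $K$, so
\[
\gap_D(\cK)\le2\max_{|S|\le(k+1)^2}\gap_S(\cK).
\]
Next fix $S$ and $K_0\in\cK$, and let $g$ be the supremum of $\gap_S(\cK')$ over subfamilies with at most $k+2$ members. Any $k+1$ of the sets $\{v\in K_0|_S:\dist(v,K|_S)\le2g\}$, $K\in\cK$, intersect. Helly's theorem gives $\gap_S(\cK)\le2g$. At the cost of a factor of four, it therefore suffices to treat $|D|\le(k+1)^2$ and $|\cK|\le k+2$.

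Suppose that no constant works in this case. After rescaling, there is a sequence of instances with $\gap_S\le1$ for all $|S|\le m_k$ and $\gap_D\to\infty$. We suppress the sequence index, and $O(1)$ means bounded along the sequence. Whenever finitely many nonnegative quantities have been specified, we pass to a subsequence along which each is either bounded or tends to infinity.

We may assume that $D$ and the number of sets are constant. Among pairs consisting of a set of coordinates and a subfamily, choose one that is minimal under inclusion subject to its gap tending to infinity. Project onto those coordinates, call them $D$ again, and call the sets $K_1,\dots,K_r$. Then $r\ge2$ and $|D|>m_k$, and the following hold.
\begin{itemize}
\item[(a)] For each $c\in D$ there are points $x_c^i\in K_i$, $i=1,\dots,r$, that agree up to $O(1)$ in every coordinate other than $c$.
\item[(b)] For each $l\le r$ there is a point $p_l$ within $O(1)$ of every $K_i$ with $i\ne l$.
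\item[(c)] No point is within $O(1)$ of all the $K_i$, even along a subsequence.
\end{itemize}
Here (a) and (b) express minimality. We will show that
\begin{equation}
|D|\le r(k+3-r)-1. \label{eq:count}
\end{equation}
The right side is at most $m_k$, so this is a contradiction.

\subsection{Choosing a Frame}

For points $q_1,\dots,q_r\in\R^D$ and $J\subset D$, define the width
\[
\sigma(q,J)=\min\Big\{\Big\|\sum_l\lambda_lq_l|_J\Big\|_\infty:\sum_l\lambda_l=0,\ \|\lambda\|_1=1\Big\}.
\]

We first show that $\sigma(p,D)\to\infty$. Otherwise, splitting a minimizing $\lambda$ into its positive and negative parts gives two convex combinations of disjoint sets of the $p_l$ that are within $O(1)$ of each other. For each $i$, one of them omits $p_i$, and is within $O(1)$ of $K_i$ by (b) and convexity. This contradicts (c).

A \emph{configuration} consists of $r$ points $q_1,\dots,q_r$ and a set $J$ of $r-1$ coordinates, subject to two rules. The points are the $p_i$ for $i$ in some set $\mathcal I$ and the $x_c^1$ for $c$ in some set $R$, with $|\mathcal I|+|R|=r$. The set $J$ is disjoint from $R$. There are finitely many choices of $(\mathcal I,R,J)$, so we may assume that each $\sigma(q,J)$ is bounded or tends to infinity. In the latter case we call the configuration a \emph{frame}. Its \emph{volume} is the absolute determinant of the $r\times r$ matrix with rows $(1,q_l|_J)$.

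Frames exist. The $p_l$ are eventually affinely independent, so take $q=p$ and choose $J$ to maximize the volume. By Cramer's rule, on these points every other coordinate is an affine function of the coordinates in $J$, with slopes at most one in absolute value. Hence $\sigma(p,J)\ge\sigma(p,D)/(r-1)$, and some $J$ is chosen infinitely often.

Now take a frame of largest volume, and pass to a subsequence on which its $(\mathcal I,R,J)$ is constant. Let $E=D\setminus(J\cup R)$. For $c\in E$ there are unique coefficients $\alpha_j$ and $\xi_l$ such that
\begin{align}
q_l(c)&=\alpha_0+\sum_{j\in J}\alpha_jq_l(j)\quad\text{for all }l, \label{eq:col}\\
x_c^1|_J&=\sum_l\xi_l\,q_l|_J,\qquad\sum_l\xi_l=1. \label{eq:row}
\end{align}
We claim that eventually
\begin{equation}
\max_{j\in J}|\alpha_j|\le1\qquad\text{and}\qquad\max_l|\xi_l|\le1. \label{eq:bounded}
\end{equation}

Suppose that, infinitely often, $\alpha_j$ is the slope of largest absolute value and $|\alpha_j|>1$. Replace $j$ by $c$ in $J$. This gives a configuration because $c\notin R$, and it multiplies the volume by $|\alpha_j|$. Solving \eqref{eq:col} for coordinate $j$ expresses it in the new coordinates with slopes at most one in absolute value. So the width falls by a factor of at most $r-1$. The new configuration is thus a frame of larger volume, which is impossible.

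Suppose instead that, infinitely often, $\xi_l$ has the largest absolute value and $|\xi_l|>1$. Replace $q_l$ by $x_c^1$. This gives a configuration because $c\notin J$, and it multiplies the volume by $|\xi_l|$. For a configuration of positive volume, $1/\sigma(q,J)$ is the least $M$ such that every $w\in\R^J$ equals $\sum\lambda_{l'}q_{l'}|_J$ with $\sum\lambda_{l'}=0$ and $\|\lambda\|_1\le M\|w\|_\infty$. By \eqref{eq:row}, $q_l|_J$ is an affine combination of the new points with coefficients at most one in absolute value. Substituting this combination increases $\|\lambda\|_1$ by a factor of at most $r$. Again we obtain a frame of larger volume. This proves \eqref{eq:bounded}.

\subsection{The Residuals Have Low Rank}

For the rest of the argument, restrict all points and sets to the coordinates $J\cup E$. By (a) and (b), every frame point is now within $O(1)$ of $K_i$, except possibly $p_i$. Call the frame points other than $p_i$ \emph{shared} with $K_i$. Their number is $n_i=r-\I(i\in\mathcal I)\ge1$.

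For $c\in E$, let $g_c$ be the affine function on the right of \eqref{eq:col}. Define
\[
z(v)=\big\{v(c)-g_c(v|_J)\big\}_{c\in E}\in\R^E.
\]
The map $z$ is affine and vanishes at the frame points. By \eqref{eq:bounded}, it is Lipschitz with constant $r$.

We claim that, for each $i$, the vectors $z(x_c^i)$, $c\in E$, lie within $O(1)$ of a linear subspace of dimension at most $k+1-n_i$.

To prove this, move each shared $q_l$ by $O(1)$ to a point $q_l'\in K_i$. Put $q_l'=q_l$ for the unshared point, if there is one. Then $\sigma(q',J)\ge\sigma(q,J)-O(1)\to\infty$, so the points $q_l'|_J$ form a simplex. Let $\xi_l'(v)$ be the barycentric coordinates of $v|_J$ in this simplex, and define
\[
z_i(v)=z(v)-\sum_l\xi_l'(v)\,z(q_l').
\]
This affine map vanishes at $n_i$ affinely independent points of $K_i$. It therefore maps the affine hull of $K_i$ onto a linear subspace of dimension at most $k-(n_i-1)$.

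By (a), \eqref{eq:row} and \eqref{eq:bounded}, we have $x_c^i|_J=\sum_l\xi_lq_l'|_J+O(1)$. Since $\sigma(q',J)\to\infty$, it follows that $\xi_l'(x_c^i)=\xi_l+o(1)=O(1)$. Also $z(q_l')=O(1)$, by the Lipschitz bound. Hence $z_i(x_c^i)=z(x_c^i)+O(1)$, which proves the claim.

\subsection{Counting Coordinates}

Read the index $i$ cyclically, and let $\zeta_{ic}=x_c^i(c)-x_c^{i+1}(c)$ for $c\in E$. We may assume that each $|\zeta_{ic}|$ is bounded or tends to infinity. Let $E_i=\{c\in E:|\zeta_{ic}|\to\infty\}$.

By (a), $z(x_c^i)-z(x_c^{i+1})=\zeta_{ic}e_c+O(1)$, where $e_c$ is a standard basis vector. So the $E\times E$ matrix with rows $z_i(x_c^i)-z_{i+1}(x_c^{i+1})$ equals $\operatorname{diag}(\zeta_{ic})+O(1)$. Its $E_i\times E_i$ submatrix is eventually strictly diagonally dominant, and hence nonsingular. Comparing ranks gives
\[
|E_i|\le(k+1-n_i)+(k+1-n_{i+1}).
\]

Each $c\in E$ belongs to some $E_i$. Otherwise the original, unrestricted points $x_c^i$ would agree up to $O(1)$ in all coordinates, contradicting (c). Since $\sum_i\zeta_{ic}=0$, each $c$ in fact belongs to at least two of the $E_i$. Therefore
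\[
|E|\le\frac12\sum_i|E_i|\le\sum_i(k+1-n_i)=r(k+1-r)+|\mathcal I|.
\]
Adding $|J|=r-1$ and $|R|=r-|\mathcal I|$ gives \eqref{eq:count}. This proves the inequality in Theorem \ref{thm:helly}.

\subsection{Sharpness}

\begin{lemma}\label{lem:example}
There are $m_k\times m_k$ matrices $M^0,\dots,M^r$ that agree off the diagonal, such that the convex hull of the rows of each has dimension at most $k$, and these convex hulls have no common point.
\end{lemma}

When coordinate $c$ is deleted, row $c$ becomes common to all the matrices. So the lemma completes the proof of Theorem \ref{thm:helly}.

\begin{proof}
Let $r=\lfloor(k+3)/2\rfloor$ and $q=k+3-r$. Then $r,q\ge2$, $r\le k+1$ and $rq-1=m_k$. Partition $\{1,\dots,m_k\}$ into a block $B_1$ of size $q-1$ and blocks $B_2,\dots,B_r$ of size $q$. In $M^0$, the columns indexed by $B_1$ are zero, and for $j\ge2$ each column indexed by $B_j$ is the indicator vector $1_{B_{j-1}}$.

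Obtain $M^j$ from $M^0$ by adding a number $\zeta_c\ne0$ to the diagonal entry $(c,c)$ for each $c\in B_j$. For $j=1$ take $\zeta_c=1$. For $j\ge2$ choose the $\zeta_c$, $c\in B_j$, so that both signs occur and
\[
\sum_{c\in B_j}1/\zeta_c=\I(j=r).
\]
This is possible because $q\ge2$.

\emph{Dimension.} The affine dimension of the rows is one less than the dimension of the span of the columns together with the all-ones vector. For $M^0$ this span has dimension $r\le k+1$. For $M^1$ it is contained in the span of the $e_c$, $c\in B_1$, and of $1_{B_2},\dots,1_{B_r}$. These are $(q-1)+(r-1)=k+1$ vectors.

For $j\ge2$, the all-ones vector and the columns outside $B_j$ span a space $V_j$ of dimension $r-1$. The other $q$ columns are $1_{B_{j-1}}+\zeta_ce_c$. Their combination with weights $1/\zeta_c$ equals $1_{B_j}$ if $j<r$, and $1_{B_{r-1}}+1_{B_r}$ if $j=r$. In both cases it lies in $V_j$. The span therefore has dimension at most $(r-1)+(q-1)=k+1$.

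\emph{Empty intersection.} Suppose that $\theta$ lies in all the convex hulls. Write it as a mixture of the rows of $M^0$ that gives mass $\xi_j$ to $B_j$. Then $\theta=0$ on $B_1$, and $\theta=\xi_{j-1}$ on $B_j$ for $j\ge2$. In particular, $\theta$ determines $\xi_1,\dots,\xi_r$.

Fix $j\ge1$, and write $\theta$ as a mixture of the rows of $M^j$ with weights $Q_c$. If $j=1$, then $Q_c=\theta(c)=0$ for $c\in B_1$. If $j\ge2$, then $\theta$ is constant on $B_j$, so $\zeta_cQ_c$ is constant on $B_j$. Since the $\zeta_c$ take both signs, this constant is zero. In either case $Q$ vanishes on $B_j$.

The rows of $M^j$ outside $B_j$ are rows of $M^0$, so $Q$ also represents $\theta$ as a mixture of the rows of $M^0$. Hence $\xi_j=0$. This holds for every $j$, contradicting $\sum_j\xi_j=1$.
\end{proof}

\section{Proofs of Theorem \ref{thm:id} and Proposition \ref{prop:name}}\label{a:id}

\subsection{Sufficiency}

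Fix $P$ and a set $S$ of at most $m_k$ doses. For $a\in S$, let $U_a^\delta$ be the open ball in $\cA$ of radius $\delta$ around $a$. By \eqref{eq:pos}, the set
\[
G^\delta=\{x:P(A\in U_a^\delta\mid X=x)>0\text{ for all }a\in S\}
\]
has positive probability. Define
\[
y^\delta(a)=\E\bigg[\frac{\E\{Y\I(A\in U_a^\delta)\mid X\}}{P(A\in U_a^\delta\mid X)}\ \bigg|\ X\in G^\delta\bigg],\qquad a\in S,
\]
and let $y$ be a limit point of $y^\delta$ as $\delta\to0$. It depends only on $P$.

Let $\mu$ be compatible with $P$. The curves $\mu(X,\cdot)$ lie almost surely in a bounded subset of a finite-dimensional subspace of $C(\cA)$, so they are equicontinuous. By (A1), $\|y^\delta-\theta_{G^\delta}|_S\|_\infty\to0$. Since $\cC(\mu)$ is compact, $y\in\cC(\mu)|_S$. Theorem \ref{thm:helly} now shows that, for every finite $D\subset\cA$, the sets $\cC(\mu)|_D$ have a common point as $\mu$ ranges over compatible functions.

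Fix one compatible $\mu_0$. The sets
\[
\{v\in\cC(\mu_0):v|_D\in\cC(\mu)|_D\text{ for all compatible }\mu\}
\]
are nonempty and compact, and they decrease as $D$ grows. So some $v$ lies in all of them. For each compatible $\mu$, this $v$ agrees on any finite set with an element of $\cC(\mu)$. Compactness of $\cC(\mu)$ gives $v\in\cC(\mu)$.

\subsection{Necessity}\label{a:nec}

Suppose that \eqref{eq:pos} fails for $U_1,\dots,U_N$. Shrinking these sets preserves the failure, so we may take them to be disjoint balls with centers $a_c$. For almost every $x$ there is a first index $\tau(x)$ with $P(A\in U_{\tau(x)}\mid X=x)=0$; put $\tau=1$ elsewhere. Let $\phi_c:\cA\to[0,1]$ be smooth and supported in $U_c$, with $\phi_c(a_c)=1$.

Any $\mu$ with $|\mu|\le1$ arises from an outcome model satisfying (A1). Indeed, take $Y(a)=2\I\{V\le\mu(X,a)\}-1$, with $V$ uniform on $[-1,1]$ and independent of $(X,A)$. The law of $(X,A,Y)$ then depends on $\mu$ only through $\mu(X,A)$.

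For Theorem \ref{thm:id}, let $N=m_k$, take the matrices of Lemma \ref{lem:example}, and put
\begin{equation}
\mu^j(x,a)=c_0\sum_{c=1}^{m_k}M^j\{\tau(x),c\}\,\phi_c(a),\qquad j=0,\dots,r, \label{eq:worlds}
\end{equation}
with $c_0>0$ small enough that $|\mu^j|\le1$. Each $\mu^j$ satisfies (A2). The matrices agree off the diagonal and $A\notin U_{\tau(X)}$ almost surely, so all these models give the same law of $(X,A,Y)$. Evaluated at $a_1,\dots,a_{m_k}$, a curve in $\cC(\mu^j)$ lies in $c_0$ times the convex hull of the rows of $M^j$. Hence $\bigcap_j\cC(\mu^j)=\emptyset$. \qed

\subsection{Proof of Proposition \ref{prop:name}}

In the notation of Section \ref{a:nec}, consider the $2N$ models $\mu^{c,\pm}(x,a)=\pm\I\{\tau(x)=c\}\phi_c(a)$. Each has one factor and satisfies $\mu^{c,\pm}(X,A)=0$ almost surely.

Let $Q_c$ be the proportion of the subpopulation $\widehat s$ that has $\tau=c$, so that $\sum_cQ_c=1$. Under $\mu^{c,\pm}$ we have $\theta_{\widehat s}(a_c)=\pm Q_c$. The average of $|\widehat\theta(a_c)\mp Q_c|$ over the two signs is at least $Q_c$. Averaging over $c$, and taking expectations under the common law of the data, shows that the mean of the $2N$ risks is at least $1/N$. \qed

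\section{Proof of Theorem \ref{thm:est}}\label{a:est}

Here $C$ denotes constants that depend only on the parameters listed in the theorem.

\subsection{Size of the Trimmed Sets}

By (A4) and Chebyshev's inequality, for any $u_1,\dots,u_m\in\cA$,
\[
P\Big\{\min_j\widehat\pi(u_j|X)>t/2\Big\}\ge\kappa-4m\delta_\pi^2/t^2\ge\kappa-\eta.
\]
Let $I_1,\dots,I_m$ be the cubes containing the nodes of $S$, with repetitions if needed. Averaging over $u_j\in I_j$ gives
\[
\E\prod_{j=1}^m h^{-d}\operatorname{vol}I_j(X)\ge\kappa-\eta.
\]
The product is at most $\eta+\I(X\in G_S)$. Hence $P(X\in G_S)\ge\kappa-2\eta=\kappa'$, and $\theta_{G_S}\in\cC_{\kappa'}(\mu)$.

\subsection{Error of the Jointly Trimmed Means}

Consider polynomials $g$ of degree at most $\ell$ on the unit cube with coefficient norm one. We have $\sup_g\operatorname{vol}\{|g|\le\delta\}\to0$ as $\delta\to0$, since otherwise a limit of such polynomials would vanish on a set of positive volume. So the integral of $g^2$ over any set of volume at least $\eta$ is bounded below by a positive constant. Rescaling gives
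\begin{equation}
|W_a(x,u)|\le Ch^{-d}\,\I\{u\in I(x)\},\qquad x\in G_a. \label{eq:kernel}
\end{equation}

By construction, $\int W_a(x,u)g(u)\,du=g(a)$ for every polynomial $g$ of degree at most $\ell$. Taylor's theorem and (A3) then give $|\int W_a(x,u)\mu(x,u)\,du-\mu(x,a)|\le Ch^\beta$. By (A1), for $x\in G_a$,
\[
\E(\varphi_a\mid X=x)=\int W_a(x,u)\Big[\mu(x,u)+\Big\{\frac{\pi(u|x)}{\widehat\pi(u|x)}-1\Big\}\{\mu(x,u)-\widehat\mu(x,u)\}\Big]du.
\]
On $I(x)$ we have $\widehat\pi>t/2$. We bound the expectation of the product term in two parts.
\begin{itemize}
\item Where $\pi>t/4$, it is at most $C\delta_\pi\delta_\mu$, by \eqref{eq:kernel} and the Cauchy--Schwarz inequality.
\item Where $\pi\le t/4$, we have $|\widehat\pi-\pi|>t/4$, so $|\mu-\widehat\mu|\le2\le8|\widehat\pi-\pi|/t$. This part is at most $C\delta_\pi^2$, and it is absent if $\sup|\widehat\pi-\pi|\le t/4$.
\end{itemize}
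Therefore, for $a\in S$,
\[
|\E(\varphi_a\mid X\in G_S)-\theta_{G_S}(a)|\le C\{h^\beta+\delta_\pi(\delta_\mu+\delta_\pi)\}.
\]

On $I(x)$ we also have $\pi/\widehat\pi^2\le2/t+4|\pi-\widehat\pi|/t^2$. With \eqref{eq:kernel}, this shows that $\I(X\in G_S)\varphi_a$ is bounded by $Ch^{-d}$ and has second moment at most $Ch^{-d}$. There are at most $Cn^m$ pairs $(S,a)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all numerators and denominators in \eqref{eq:means} are within
\[
C\sqrt{\frac{\log n}{nh^d}}+C\frac{\log n}{nh^d}\le C\omega_n
\]
of their means. Those of the denominators are at least $\kappa'$. On this event,
\begin{equation}
\max_{|S|\le m}\big\|\widehat\psi_S-\theta_{G_S}|_S\big\|_\infty\le C\{\omega_n+\delta_\pi(\delta_\mu+\delta_\pi)\}. \label{eq:firststage}
\end{equation}
Rounding adds at most $1/n$, and truncation lets us cover small $n$ by enlarging $C$.

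\subsection{Assembling the Curve}

Choose an affine space $H$ of dimension at most $k$ with $\E\dist\{\mu(X,\cdot),H\}\le\rho_k+\omega_n$. Distance to $H$ is convex, so by Jensen's inequality there are $v_S\in H$ with $\|v_S-\theta_{G_S}\|_\infty\le(\rho_k+\omega_n)/\kappa'$. Let
\[
K_0=\conv\{v_S|_D:1\le|S|\le m\}.
\]
This set has dimension at most $k$. Since $\cC_{\kappa'}(\mu)$ is convex, every point of $K_0$ is within $(\rho_k+\omega_n)/\kappa'$ of $\cC_{\kappa'}(\mu)|_D$. By \eqref{eq:firststage}, there is a constant $C_0$ such that
\[
\dist(\widehat\psi_S,K_0|_S)\le C_0(\omega_n+\Delta)\qquad\text{for all }|S|\le m.
\]

In case (ii), Lemma \ref{lem:lp} puts the minimizer of $F$ within $2C_0(\omega_n+\Delta)$ of $K_0$.

In case (i), we have $K_0|_S\in\cK_S$ for each $|S|\le(k+1)^2$. By the definition of $\cK_S$, $\gap_T(\cK_S)\le\epsilon$ for all $T\subset S$ with $|T|\le m_k$. Theorem \ref{thm:helly} gives $\dist(y_S,K_0|_S)\le C_k\epsilon$. Lemma \ref{lem:lp} then puts the minimizer of $F$ within $2C_k\epsilon$ of $K_0$.

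In both cases the minimizer is within the claimed order of $\theta|_D$ for some $\theta\in\cC_{\kappa'}(\mu)$. This $\theta$ is an average of the curves $\mu(x,\cdot)$, so on each cube it is within $Ch^\beta$ of a polynomial of degree at most $\ell$. Interpolation on the rescaled nodes reproduces such polynomials, and its operator norm does not depend on $h$. Thus $\|\widehat\theta-\theta\|_\infty$ is at most a constant times the error at the nodes, plus $Ch^\beta\le C\omega_n$. \qed

\section{Proof of Corollary \ref{cor:gamma}}\label{a:gamma}

Let $\gamma<1/m_k$. By a union bound, \eqref{eq:gamma} implies (A4) with $m=m_k$ and $\kappa=1-m_k\gamma$. Apply Theorem \ref{thm:est}(i) with $\widehat\pi=\pi$, $\widehat\mu=0$ and $\bar\Delta=0$. The loss is at most two, so the risk is at most $C\omega_n+2/n$.

The matching lower bound is the classical one \citep{stone}. Let $A$ be uniform and independent of $X$, let $Y\in\{-1,1\}$, and let $\mu$ not depend on $x$. The loss is then the ordinary sup-norm loss. Consider $h^{-d}$ alternatives, each a smooth bump of height $ch^\beta$ in one cube. For small $c$ they satisfy (A3). They are $ch^\beta$ apart, and each has Kullback--Leibler divergence at most $nc^2h^{2\beta+d}\le c^2\log n$ from the model $\mu=0$. Since $\log h^{-d}\asymp\log n$, Fano's inequality with $c$ small gives a risk of order at least $h^\beta\asymp\omega_n$.

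Now let $\gamma\ge1/m_k$. Take disjoint small balls $U_1,\dots,U_{m_k}$. Let $X$ be uniform on $\{1,\dots,m_k\}$, and given $X$, let $A$ be uniform on $\cA\setminus U_X$. At each dose at most one value of $X$ has $\pi(a|X)\le t$, so \eqref{eq:gamma} holds. Use the models \eqref{eq:worlds}, with $c_0$ small enough for (A3). By Lemma \ref{lem:example} and compactness, there is $c_1>0$ such that
\[
\sum_{j=0}^r\dist\{\theta,\cC(\mu^j)\}\ge c_1\qquad\text{for every function }\theta.
\]
The data have the same law in all $r+1$ models. So for every $n$, any estimator has risk at least $c_1/(r+1)$ in one of them. \qed

\end{document}
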